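\documentclass[a4paper,11pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{trace}}

\title{Same-realisation prediction of long memory processes:\\ a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autoregression of growing order is fitted to a Gaussian long memory series and used to forecast the next value of that series. Godet found an asymptotic expression for the mean-squared error of this forecast. We give a short self-contained proof, which uses neither moments of the inverse sample covariance matrix nor a truncation of the process. The main step averages the error over neighbouring forecast origins, and the only estimate required is an elementary moment bound for Gaussian quadratic forms. All values of the memory parameter are treated together, and the order may grow faster than in the original theorem. The central limit theorem for the predictor follows in a few lines.
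\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be observations of a centred stationary process, and suppose that $X_{n+1}$ is predicted by a fitted autoregression of order $k$. If the coefficients are estimated on an independent copy of the series, as in \cite{bhansali}, conditioning splits the excess mean-squared error into an approximation term and an estimation term. On a single realisation the coefficients depend on the regressors which they multiply, and this argument is lost.

\cite{ing} proved that the splitting remains asymptotically valid for short memory processes, uniformly in $k$. \citet[Theorem 2]{godet} extended their result to Gaussian long memory processes. Her proof follows theirs and has two main parts. The first bounds all the moments of the inverse sample covariance matrix. It combines an eigenvalue estimate of Ing and Wei, three limit theorems for sample covariances and an iterative improvement of the bound. The second makes the regressors independent of the coefficients, by truncating the moving average representation and discarding the end of the sample, and then estimates four remainders. Related later work concerns parametric ARFIMA predictors \citep{chan} and the estimation of inverse covariance matrices \citep{icg}. We know of no other proof of Godet's theorem.

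We replace each part by a simple observation. First, the predictor is a coordinate of an orthogonal projection of the data, so it cannot be very large, even when the sample covariance matrix is nearly singular. Second, by stationarity the error may be averaged over several consecutive forecast origins. The estimation error hardly moves during this time, while the products of regressors average out to their expectations.

Both observations have precedents in other subjects. Godet's predictor is the unregularised form of the forecaster of \cite{vovk} and \cite{azoury}, studied by \cite{gaillard}, and the bounded leverage of a test point included in the design is exploited by \cite{forster}. That near invariance under the shift yields asymptotic independence is the principle behind the theorem of \cite{eagleson}; see also \cite{zweimuller}. Our averaging step is a quantitative version of it for second moments.

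Section \ref{mom} contains the moment bound. Section \ref{mse} proves the main theorem, and Section \ref{clt} deduces the central limit theorem. The appendix, on which these proofs do not depend, gives a short derivation of the inverse moment bounds and extends the results to the least-squares convention of Ing and Wei.

\paragraph{Definition of the Predictor}
Write $\sigma(j)=\E(X_0X_j)$ and $\X_j=(X_j,\ldots,X_{j-k+1})'$, and let $\Sigma(k)$ be the covariance matrix of $\X_j$. We denote by $\widetilde X_{j+1}(k)$ the orthogonal projection of $X_{j+1}$ on the span of the coordinates of $\X_j$, and by $\widetilde X_{j+1}$ its projection on the closed span of $(X_i)_{i\le j}$.

\paragraph{Estimation of the Forecast Coefficients}
Let $K_n$ be the largest order considered and put $N=n-K_n+1$. For $1\le k\le K_n$, the predictor of \cite{godet} is
\begin{equation}\label{pred}
\widehat X_{n+1}(k)=\X_n'\,\widehat\Sigma_n^{-1}(k)\,\frac1N\sum_{j=K_n}^{n-1}\X_jX_{j+1},
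\qquad
\widehat\Sigma_n(k)=\frac1N\sum_{j=K_n}^{n}\X_j\X_j'.
\end{equation}
We use her assumptions, in which $0<d<1/2$, except that we omit from H.1 her decay conditions on $a_j$ and $b_j$.
\begin{itemize}
\item[H.1] The process is Gaussian, and $\e_t=\sum_{j\ge0}a_jX_{t-j}$ and $X_t=\sum_{j\ge0}b_j\e_{t-j}$ in $\mathrm L^2$, where $a_0=b_0=1$ and $(\e_t)$ is a white noise of variance $\sigma_\e^2$.
\item[H.2] $\sigma(j)\sim L(j)j^{2d-1}$ as $j\to\infty$, with $L$ slowly varying.
\item[H.3] The process has a spectral density which is bounded away from zero.
\item[H.4] $a_j\sim L_1(j)j^{-d-1}$ as $j\to\infty$, with $L_1$ slowly varying.
\end{itemize}
Assumption H.4 is used only in Section \ref{clt}. By H.1, $\e_{j+1}$ equals $X_{j+1}-\widetilde X_{j+1}$ and is independent of $(X_i)_{i\le j}$. By H.3 and Parseval's identity, there is $c>0$ such that
\begin{equation}\label{lower}
\E\Big(\sum_i u_iX_i\Big)^2\ge c\sum_iu_i^2
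\end{equation}
for all finite sums, and hence for all series converging in $\mathrm L^2$. In particular $\sigma_\e^2>0$ and $(X_1,\ldots,X_n)$ has a density. If $N\ge k$, then $\det\widehat\Sigma_n(k)$ is a nonzero polynomial in the data (take $X_{K_n}=1$ and the other values $0$), so \eqref{pred} is defined almost surely.

Throughout, $\alpha$ is a fixed number with
\[
0<\alpha<\min(1/2,\,1-2d).
\]
Assumption H.2 gives $|\sigma(j)|\le C(1+|j|)^{-\alpha}$, and therefore
\begin{equation}\label{rate}
r_h:=\frac1h\Big(\sum_{i,j=1}^h\sigma(i-j)^2\Big)^{1/2}\le Ch^{-\alpha}\qquad(h\ge1).
\end{equation}
Constants $C$ may depend on the process and on fixed exponents, but never on $n$, $k$ or $h$. All the symbols $\oo$ and $\OO$ are uniform in $1\le k\le K_n$.

\section{Moment bounds}\label{mom}

For a vector or a matrix, $|Y|$ is the square root of the sum of the squared entries, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. The following inequality is the Gaussian case of the first moment bound of \cite{findley}. We include its standard proof.

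\begin{lm}\label{quad}
Let $(U_j,V_j)_{j\in J}$ be a finite family of centred, jointly Gaussian vectors. For every $p\ge2$,
\[
\Big\|\sum_{j\in J}\big(U_jV_j'-\E(U_jV_j')\big)\Big\|_p^2\le C_p\sum_{i,j\in J}\E(U_i'U_j)\,\E(V_i'V_j),
\]
where $C_p$ depends only on $p$.
\end{lm}

\begin{proof}
By the triangle inequality in $\mathrm L^{p/2}$ we may treat each entry separately and add the bounds. So let $U_j$ and $V_j$ be scalars. Write $U_j=x_j'g$ and $V_j=y_j'g$ with $g$ a standard Gaussian vector, and put $T=\sum_jx_jy_j'$. The double sum on the right is $|T|^2$, which we may assume positive, and the sum on the left is $Q=g'Tg-\tr T$. Diagonalising $(T+T')/2$ gives $Q=\sum_i\lambda_i(\xi_i^2-1)$, with independent standard Gaussian $\xi_i$ and $\sum_i\lambda_i^2\le|T|^2$. For $|t|\le1/4$,
\[
\E\, e^{t(\xi_i^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}.
\]
Hence $\E\exp\big(\pm Q/(4|T|)\big)\le e^{1/8}$, which bounds every moment of $Q/|T|$.
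\end{proof}

We apply this to the standardised regressors and the approximation error,
\[
Z_j=\Sigma(k)^{-1/2}\X_j,\qquad S_j=\widetilde X_{j+1}-\widetilde X_{j+1}(k),\qquad s_k=\|S_j\|_2 .
\]
Here $S_j$ is Godet's $\mathcal S_j(k)$. The vector $Z_j$ is standard Gaussian, so $\|Z_j\|_p\le C\sqrt k$. It is orthogonal to both $\e_{j+1}$ and $X_{j+1}-\widetilde X_{j+1}(k)=\e_{j+1}+S_j$, and hence to $S_j$. Bounds of the following type also appear in \cite{ing}, \cite{godet} and \cite{icg}.

\begin{lm}\label{sums}
Assume H.1--H.3. For every $p\ge2$ and every set $J$ of $h$ consecutive integers,
\begin{align}
\Big\|\frac1h\sum_{j\in J}Z_jZ_j'-I\Big\|_p&\le Ckh^{-\alpha},\label{ZZ}\\
\Big\|\frac1h\sum_{j\in J}Z_jS_j\Big\|_p&\le Cs_k\sqrt{kh^{-\alpha}},\label{ZS}\\
\Big\|\frac1h\sum_{j\in J}Z_j\e_{j+1}\Big\|_p&\le C\sqrt{k/h}.\label{Ze}
\end{align}
\end{lm}

\begin{proof}
In Lemma \ref{quad} take $U_j=\X_j$, so that $\E(U_i'U_j)=k\sigma(i-j)$, and let $V_j$ be $\X_j$, $S_j$ and $\e_{j+1}$ in turn. The double sums are at most
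\[
k^2h^2r_h^2,\qquad ks_k^2\sum_{i,j\in J}|\sigma(i-j)|\le ks_k^2h^2r_h,\qquad kh\,\sigma(0)\sigma_\e^2
\]
respectively. Now use \eqref{rate}. By \eqref{lower}, multiplication by $\Sigma(k)^{-1/2}$ enlarges norms by a factor of at most $c^{-1/2}$.
\end{proof}

\section{The mean-squared prediction error}\label{mse}

We begin with a decomposition of the error. Put
\[
G=\frac1N\sum_{j=K_n}^nZ_jZ_j',\qquad
v_t=\frac1N\sum_{j=t-N+1}^{t-1}Z_j(\e_{j+1}+S_j),\qquad
w=\frac1NZ_n\widetilde X_{n+1}(k),
\]
and let $\phi$ be the deterministic vector for which $\widetilde X_{j+1}(k)=Z_j'\phi$. Substituting $X_{j+1}=Z_j'\phi+\e_{j+1}+S_j$ in \eqref{pred} gives $\widehat X_{n+1}(k)=Z_n'G^{-1}(G\phi+v_n-w)$. The small term $w$ appears because the two sums in \eqref{pred} have different upper limits. Thus
\begin{equation}\label{lin}
\widehat X_{n+1}(k)=\widetilde X_{n+1}(k)+Z_n'v_n+\Delta,\qquad
\Delta=Z_n'G^{-1}\big((I-G)v_n-w\big).
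\end{equation}
Since $\e_{n+1}$ is independent of the past,
\begin{equation}\label{dec}
\E\big(X_{n+1}-\widehat X_{n+1}(k)\big)^2-\sigma_\e^2=\|S_n-Z_n'v_n-\Delta\|_2^2 .
\end{equation}

\begin{thm}\label{main}
Assume H.1--H.3, and suppose that
\begin{equation}\label{cond}
K_n^3=\oo(n^{2\alpha})\quad\text{for some }0<\alpha<\min(1/2,\,1-2d).
\end{equation}
Then, with $L_n(k)=s_k^2+k\sigma_\e^2/(n-K_n+1)$,
\[
\lim_{n\to\infty}\ \max_{1\le k\le K_n}\left|\frac{\E\big(X_{n+1}-\widehat X_{n+1}(k)\big)^2-\sigma_\e^2}{L_n(k)}-1\right|=0 .
\]
\end{thm}

\paragraph*{Remark}
The value $\alpha=1/2-d$ is always allowed, so $K_n^3=\oo(n^{1-2d})$ suffices. The theorem therefore contains Theorem 2 of \cite{godet}, which assumes $K_n^4=\oo(n^{1-2d-\delta})$ for some $\delta>0$.

\begin{proof}
Put $\ell=\sqrt{L_n(k)}$ and $m=\lceil N^{2/3}\rceil$, and let $n$ be large. We have $s_k\le\ell\le C$ and $\sqrt{k/N}\le C\ell$. Condition \eqref{cond} gives $N\sim n$ and
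\begin{equation}\label{small}
k^{3/2}N^{-\alpha}=\oo(1),\qquad km^{-\alpha}=\oo(1),\qquad km/N=\oo(1).
\end{equation}
We find the size of $v_n$, show that $\Delta$ is negligible, and then compute $\|S_n-Z_n'v_n\|_2$.

\paragraph*{First step: the size of $v_n$}
The vectors $Z_j\e_{j+1}$ are martingale differences, and $\E|Z_j\e_{j+1}|^2=k\sigma_\e^2$. Their contribution to $v_n$ thus has mean square $(N-1)k\sigma_\e^2/N^2$, and its $\mathrm L^p$ norm is $\OO(\ell)$ by \eqref{Ze}. The contribution of the $Z_jS_j$ has $\mathrm L^p$ norm $\oo(\ell)$ by \eqref{ZS}. Hence
\begin{equation}\label{v}
\E|v_n|^2=k\sigma_\e^2/N+\oo(\ell^2),\qquad \|v_n\|_p\le C\ell\quad(p\ge2).
\end{equation}

\paragraph*{Second step: the remainder}
On the event $A=\{|G-I|\le1/2\}$, the operator norm of $G^{-1}$ is at most $2$. By H\"older's inequality, \eqref{ZZ}, \eqref{v} and \eqref{small},
\[
\|\Delta\mathbf 1_A\|_2\le2\|Z_n\|_6\big(\|G-I\|_6\|v_n\|_6+\|w\|_3\big)\le C\big(k^{3/2}N^{-\alpha}\ell+k/N\big)=\oo(\ell).
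\]
To deal with $A^c$, consider the $N\times k$ matrix $M$ with rows $\X_{K_n}',\ldots,\X_n'$ and the vector $y=(X_{K_n+1},\ldots,X_n,0)'$. By \eqref{pred}, $\widehat X_{n+1}(k)$ is the last coordinate of $M(M'M)^{-1}M'y$, which is an orthogonal projection of $y$. Therefore
\begin{equation}\label{proj}
\|\widehat X_{n+1}(k)\|_4\le\|y\|_4\le C\sqrt N ,
\end{equation}
and the first identity in \eqref{lin} gives $\|\Delta\|_4\le C\sqrt N$. By Markov's inequality, \eqref{ZZ} and \eqref{small},
\[
\mathbb P(A^c)\le C(kN^{-\alpha})^p\le CN^{-p\alpha/3}
\]
for every fixed $p\ge2$. Taking $p$ large, we get $\|\Delta\mathbf 1_{A^c}\|_2\le\|\Delta\|_4\,\mathbb P(A^c)^{1/4}=\OO(1/N)$. So
\begin{equation}\label{Delta}
\|\Delta\|_2=\oo(\ell).
\end{equation}

\paragraph*{Third step: averaging over the forecast origin}
Let $J=\{n+1,\ldots,n+m\}$. For $t=n+h\in J$, the vector $N(v_t-v_n)$ is the difference of two sums of $h$ consecutive terms $Z_j(\e_{j+1}+S_j)$. By \eqref{ZS}, \eqref{Ze} and $km^{-\alpha}\le1$,
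\[
N\|v_t-v_n\|_4\le C\big(\sqrt{kh}+s_k\sqrt k\,h^{1-\alpha/2}\big)\le C\big(\sqrt{km}+s_km\big)\le C\ell\sqrt{mN}.
\]
Consequently, uniformly in $t\in J$,
\begin{equation}\label{shift}
\|Z_t'(v_t-v_n)\|_2\le C\ell\sqrt{km/N}=\oo(\ell).
\end{equation}
Let $\theta\in\{0,1\}$; the value $0$ will serve in Section \ref{clt}. With $k$ and $N$ held fixed, the sequence $(\theta S_t-Z_t'v_t)_{t\in\mathbb Z}$ is stationary. Using this, and then \eqref{shift} with the triangle inequality,
\[
\|\theta S_n-Z_n'v_n\|_2
=\Big(\E\,\frac1m\sum_{t\in J}(\theta S_t-Z_t'v_t)^2\Big)^{1/2}
=\Big(\E\,\frac1m\sum_{t\in J}(\theta S_t-Z_t'v_n)^2\Big)^{1/2}+\oo(\ell).
\]
The vector $v_n$ now comes out of the sum, and the last expectation equals
\[
\theta s_k^2+\E|v_n|^2
+\E\Big[v_n'\Big(\frac1m\sum_{t\in J}Z_tZ_t'-I\Big)v_n\Big]
-2\theta\,\E\Big[v_n'\,\frac1m\sum_{t\in J}Z_tS_t\Big].
\]
By the Cauchy--Schwarz inequality, \eqref{ZZ}, \eqref{ZS} and \eqref{v}, the last two terms are $\OO(\ell^2km^{-\alpha})$ and $\OO(\ell^2\sqrt{km^{-\alpha}})$. Both are $\oo(\ell^2)$. With \eqref{v} and \eqref{Delta} we obtain
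\begin{equation}\label{final}
\|\theta S_n-Z_n'v_n-\Delta\|_2^2=\theta s_k^2+k\sigma_\e^2/N+\oo(\ell^2).
\end{equation}
In view of \eqref{dec}, the case $\theta=1$ is the theorem.
\end{proof}

\section{Central limit theorem}\label{clt}

Under H.4 the approximation error dominates the estimation error, and it is exactly Gaussian.

\begin{thm}\label{thclt}
Under H.1--H.4 and \eqref{cond}, the ratio $\big(\widetilde X_{n+1}-\widehat X_{n+1}(K_n)\big)/s_{K_n}$ converges in distribution to $\mathcal N(0,1)$.
\end{thm}

\begin{proof}
Let $k=K_n$. For $i>k$ the coefficient of $X_{n+1-i}$ in $S_n$ is $-a_i$, and H.4 gives $a_i^2\ge i^{-3}$ for large $i$. By \eqref{lower}, $s_k^2\ge c\sum_{i>k}a_i^2\ge k^{-2}/C$. Since $k^3=\oo(N)$, it follows that $k/N=\oo(s_k^2)$. So \eqref{final} with $\theta=0$ gives $\|Z_n'v_n+\Delta\|_2=\oo(s_k)$. By \eqref{lin}, the ratio is $S_n/s_k-(Z_n'v_n+\Delta)/s_k$, and $S_n/s_k$ is standard Gaussian.
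\end{proof}

\paragraph*{Remark}
Theorem 3 of \cite{godet} assumes $K_n^4=\OO(n)$ and $K_n^{1+2d}=\oo(n^{1-2d})$. If $d\le1/4$, the first condition implies \eqref{cond}. If $d>1/4$, the second does, because $3/(1+2d)<2$. That theorem is thus contained in Theorem \ref{thclt}.

\section{Appendix}

\subsection{Moments of the inverse sample covariance matrix}

These moments were not needed above, but they too can be bounded quickly. We thin the sample, as in \cite{ing}, and use a Gaussian perturbation argument of the kind familiar from smoothed analysis \citep{sankar}. The operator norm is written $\|\cdot\|_{\op}$.

\begin{thm}\label{inv}
Assume H.1--H.3 and $K_n=\OO(n^\beta)$ for some $\beta<\min(1/2,\,1-2d)$. For every $q>0$, all large $n$ and all $1\le k\le K_n$,
\[
\E\|\widehat\Sigma_n^{-1}(k)\|_{\op}^q\le C,\qquad
\E\|\widehat\Sigma_n^{-1}(k)-\Sigma^{-1}(k)\|_{\op}^q\le C(kr_N)^q .
\]
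\end{thm}

\begin{proof}
We may suppose $q\ge1$, and we write $\widehat\Sigma$ and $\Sigma$ for short. Fix an integer $\nu>2q$, and let $B$ be the matrix with rows $\X_{K_n+ik}'$, $0\le i\le k+\nu-2$. For large $n$ these indices are less than $n$, since $K_n^2=\oo(n)$. The entries of $B$ are values of the process at distinct times. By \eqref{lower}, $B$ therefore has the law of $B_0+\sqrt c\,W$, where $W$ has independent standard Gaussian entries and is independent of $B_0$.

The $l$th diagonal entry of $(B'B)^{-1}$ is $D_l^{-2}$, where $D_l$ is the distance from column $l$ to the span of the other columns. Given $B_0$ and the other columns of $W$, this distance is the length of a Gaussian vector in $\mathbb R^\nu$ with covariance $cI$. So
\[
\E D_l^{-2q}\le1+(2\pi c)^{-\nu/2}\int_{x\in\mathbb R^\nu,\ |x|\le1}|x|^{-2q}\,\mathrm dx\le C.
\]
As $N\widehat\Sigma-B'B$ is positive semidefinite, $\|\widehat\Sigma^{-1}\|_{\op}\le N\sum_lD_l^{-2}$, whence
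\begin{equation}\label{crude}
\E\|\widehat\Sigma^{-1}\|_{\op}^q\le C(Nk)^q .
\end{equation}
Choose $\alpha>\beta$. Lemma \ref{quad} gives $\|\widehat\Sigma-\Sigma\|_p\le Ckr_N\le Cn^{\beta-\alpha}$ for every $p\ge2$. The probability of the event $\{|\widehat\Sigma-\Sigma|>c/2\}$ thus decays faster than any power of $n$, and outside this event $\|\widehat\Sigma^{-1}\|_{\op}\le2/c$. The first assertion follows from the Cauchy--Schwarz inequality and \eqref{crude} with exponent $2q$. The second follows from the first and the identity $\widehat\Sigma^{-1}-\Sigma^{-1}=\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Sigma^{-1}$.
\end{proof}

\paragraph*{Remark}
The range of $K_n$ is that of Theorem 1 in \cite{godet}. Summing the regularly varying sequence $\sigma(j)^2$ gives her rates $r_N^2=\OO(1/N)$ for $d<1/4$ and $r_N^2=\OO(L^2(N)N^{4d-2})$ for $d>1/4$. For $d=1/4$ her rate follows provided that $r_N^2=\OO(L^2(N)\log N/N)$, which holds for instance when $L$ has a finite positive limit. This proviso is necessary: for $K_n=1$,
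\[
\sqrt2\,r_N=\|\widehat\Sigma-\Sigma\|_2\le\sigma(0)\,\|\widehat\Sigma\|_4\,\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_4\le C\|\widehat\Sigma^{-1}-\Sigma^{-1}\|_4 .
\]

\subsection{The ordinary least-squares convention}

\cite{ing} end both sums in \eqref{pred} at $n-1$. Theorems \ref{main} and \ref{thclt} hold for that predictor too. In \eqref{lin}, $w$ becomes $0$ and $G$ loses the term $Z_nZ_n'/N$. This term has $\mathrm L^p$ norm $\OO(k/N)$, so the bound $\|G-I\|_p\le CkN^{-\alpha}$ is preserved. Only \eqref{proj} needs a substitute. The matrix $B$ does not use the row $\X_n'$, so \eqref{crude} still holds, and H\"older's inequality gives
\[
\|\widehat X_{n+1}(k)\|_4\le C\sqrt k\cdot Nk\cdot\sqrt k\le CN^2 .
\]
This is enough for \eqref{Delta}, because $\mathbb P(A^c)$ decays faster than any power of $N$. The rest of both proofs is unchanged.

\end{document}
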